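# Kernel without sieve: exact minimax rates for Box–Cox transformed hazards models with a bounded baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the baseline must be for the regression coefficient of the Box–Cox transformed hazards model, with known power $s>0$, to be estimated well. We assume that the covariates have paths of bounded variation in a ball and marginal densities bounded below on it, that the coefficient is bounded away from zero, and that the baseline lies in a known interval that keeps the hazard positive. For smooth baselines, the minimax rate $\epsilon_n$ is $n^{-1/2}$ with fully observed trajectories and $n^{-1/3}$ under the least favorable sparse visit design. If $1/s$ is an integer, this rate is attained with no smoothness at all. Otherwise, it is attained under a prescribed concave modulus of continuity if and only if that modulus is Hölder with some positive exponent. In this second case, the exact minimax rate without smoothness is $\epsilon_n^{\omega}(\log n)^{-(1+1/s)(1-\omega)}$, where $\omega\in(0,1)$ is a harmonic measure given by a ratio of elliptic integrals.

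*Keywords:* Analytic continuation, minimax lower bound, semiparametric model, sparse longitudinal covariates, survival analysis

## 1 Introduction

In the Box–Cox transformed hazards model, the hazard of a failure time given a covariate path $Z$ satisfies $(\lambda^s-1)/s=\alpha(t)+\beta^\top Z(t)$, that is,

$$
\lambda(t\mid Z)=\{1+s\alpha(t)+s\beta^\top Z(t)\}^{1/s}. \tag{1}
$$

The power $s$ is known, while the baseline $\alpha$ and the coefficient $\beta$ are unknown. The limit $s=0$ is the model of Cox (1972), and $s=1$ is the additive model (Aalen, 1989; Lin and Ying, 1994).

In these two cases $\alpha$ drops out of suitable estimating equations. This remains so when $Z$ is measured only at a few visits and the equations are kernel weighted (Cao et al., 2015; Cao and Fine, 2021; Sun, Cao and Chen, 2022). For other powers, existing methods approximate $\alpha$ by a sieve. Zeng, Yin and Ibrahim (2005) did so with fully observed covariates. Sun, Sun, Zhao and Cao (2025), hereafter SSZC, did so with sparse longitudinal covariates, on the ground that the baseline cannot be profiled out of (1). Their Condition (C3) requires at least two derivatives of $\alpha$, uniformly bounded and Lipschitz.

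We ask how far this condition can be weakened, and what is lost when it is removed. We are not aware of an earlier answer, even for covariates that are constant in time. Let $\epsilon_n=n^{-1/2}$ for fully observed trajectories and $\epsilon_n=n^{-1/3}$ for sparse visits. Suppose that the covariates have bounded variation and densities bounded below on the unit ball, that $\alpha$ takes values in $[\alpha_-,\alpha_+]$, and that $|\beta|$ is bounded away from zero. Section 3.1 gives the full conditions. Our results are the following.

(i) If $1/s$ is an integer, the smoothness condition can be deleted. The minimax rate over measurable baselines is $\epsilon_n$, the same as over constant baselines.

(ii) If $1/s$ is not an integer, the exact rate over measurable baselines at $|\beta|=b$ is

$$
r_n(b)=\epsilon_n^{\omega_b}(\log n)^{-(1+1/s)(1-\omega_b)},\qquad
\omega_b=\frac{\int_{a_+}^\infty\{(y^2-b^2)(y-a_-)(y-a_+)\}^{-1/2}\,dy}{\int_b^{a_-}\{(y^2-b^2)(y-a_-)(y-a_+)\}^{-1/2}\,dy}, \tag{2}
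$$

where $a_\pm=1/s+\alpha_\pm$. The upper and lower bounds agree up to constants. The loss concerns only the length of $\beta$, since its direction can still be estimated at rate $\epsilon_n$.

(iii) If $1/s$ is not an integer, a Hölder condition with any positive exponent restores the rate $\epsilon_n$. No weaker concave modulus of continuity does.

For example, let $1\le\alpha\le3$ and $1\le|\beta|\le3/2$. For the four positive powers used by SSZC, the minimax rates without smoothness are:

| Power | Full trajectories | Sparse visits |
|---|---|---|
| $s=1/4,\ 1/2,\ 1$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $s=3/4$ | $n^{-1/4}(\log n)^{-7/6}$ | $n^{-1/6}(\log n)^{-7/6}$ |

In their COVID-19 analysis, cross-validation selects $s=1/2$ and BIC selects $s=3/4$. These two powers lie on opposite sides of the dichotomy.

The mechanism is as follows. If $\alpha$ fluctuates faster than failures occur, the data reveal only a mixture of the functions $x\mapsto(a+bx)^{1/s}$ over $a$. The length $b$ is determined by the growth of this mixture as $x\to\infty$, but the mixture is observed only for $|x|\le1$. When $1/s$ is an integer, we need only read off the leading coefficient of a polynomial. Otherwise we must continue an analytic function to infinity.

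Several of our tools come from earlier work. Power laws for analytic continuation go back to the two-constants theorem and Carleman's formula. Sharp versions, including Chebyshev extremal functions, appear in Demanet and Townsend (2019), Trefethen (2020) and Grabovsky and Hovsepyan (2020). The closest statistical work in method is that of Polyanskiy and Wu (2021). Building on Donoho and Liu (1991), they use duality and complex analysis to find minimax exponents for functionals of mixing distributions, up to logarithmic factors. Randomizing a nuisance function on a fine partition is an established way to obtain lower bounds (Ritov and Bickel, 1990). The estimator in (iii) uses higher-order orthogonality (Waterman and Lindsay, 1996; Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024). What we add is the reduction of (1) to a continuation problem, the solution of that problem to exact order, and the resulting classification.

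Section 2 describes the estimators. Section 3 states the conditions and the theorems, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Estimation procedure

### 2.1 Notation

The study period is $[0,1]$. Subject $i$, one of $n$ independent and identically distributed subjects, has failure time $T_i$, censoring time $C_i\le1$, covariate path $Z_i$ and visit times $R_{ij}$. We observe $X_i=T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$, and we put $D_i(t)=\Delta_i1\{X_i\le t\}$. There are two observation schemes.

* In the *full scheme*, $Z_i$ is observed on $[0,X_i]$. Subject $i$ is *available* at $t$ if $X_i\ge t$. We set $\tilde Z_i(t)=Z_i(t)$ and $N=n$.
* In the *sparse scheme*, the pairs $(R_{ij},Z_i(R_{ij}))$ with $R_{ij}\le X_i$ are observed. Let $h=n^{-1/3}$. Subject $i$ is available at $t$ if $X_i\ge t$ and there is a visit in $[t-h,t)$. Then $\tilde Z_i(t)$ is the value at the last such visit. We set $N=nh$.

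In both schemes $\epsilon_n=N^{-1/2}$.

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^p$, with uniform distribution $Q$. Every unit linear form has density $\varphi(x)\propto(1-x^2)^{(p-1)/2}$ under $Q$. Write $\langle f,g\rangle=\int_{-1}^1fg\varphi\,dx$. With

$$
\rho=1/s,\qquad a(t)=\rho+\alpha(t),\qquad b=|\beta|,\qquad \vartheta=\beta/b,\qquad u(t)=a(t)/b,
$$

the hazard at covariate value $z$ is

$$
\lambda(t,z)=s^\rho\{a(t)+\beta^\top z\}^\rho=s^\rho b^\rho\{u(t)+\vartheta^\top z\}^\rho .
$$

### 2.2 Weights on the risk set

Let $g_t$, $t\in[0,1]$, be bounded functions on $\mathbb B$ that depend predictably on the observed data. Put $K_n=\lceil\log^2n\rceil$. At time $t$ we seek weights $w_i(t)$ on the available subjects such that

$$
\sum_iw_i(t)f(\tilde Z_i(t))=\int g_tf\,dQ\quad\text{for all polynomials $f$ of degree at most }K_n, \tag{3}
$$

$$
\sum_i|w_i(t)|\le2\|g_t\|_\infty,\qquad \max_i|w_i(t)|\le\frac{2\|g_t\|_\infty}{c_1N}. \tag{4}
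$$

The constant $c_1$ is given in Section 3.1. We take the solution of least Euclidean norm, or zero weights if there is no solution. In the manner of Aalen (1989), we then estimate

$$
L_g(t)=\int_0^t\!\!\int g_v(z)\{a(v)+\beta^\top z\}^\rho\,Q(dz)\,dv
\qquad\text{by}\qquad
\hat L_g(t)=s^{-\rho}\sum_i\int_0^tw_i(v)\,dD_i(v).
$$

### 2.3 Direction and length

The first third of the study period is used for the direction. Apply Section 2.2 to each coordinate of $g(z)=z$, and let $\hat\vartheta$ be the vector $\hat L_g(1/3)$ scaled to unit length. If that vector is zero, take any unit vector.

Let $I$ be $I_2=(1/3,2/3]$ or $I_3=(2/3,1]$. Given predictable functions $g_t$ on $[-1,1]$, apply Section 2.2 to $z\mapsto g_t(\hat\vartheta^\top z)1\{t\in I\}$. Let $\hat S(g;I)$ be three times the resulting value of $\hat L(1)$. It estimates $b^\rho$ provided that

$$
\langle g_t,(u(t)+\cdot)^\rho\rangle\approx1 .
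$$

Let $\hat b(g;I)$ be the admissible length whose $\rho$th power is nearest to $\hat S(g;I)$. Every estimator below has the form $\hat\beta=\hat b(g;I_3)\hat\vartheta$, and only the choice of $g$ varies. The interval $I_2$ supplies a pilot estimate when one is needed.

## 3 Asymptotic theory

### 3.1 Regularity conditions

Fix $\alpha_-<\alpha_+$ and $0<b_-<b_+<a_-$, where $a_\pm=\rho+\alpha_\pm$. Let $\Lambda=s^\rho(a_++b_+)^\rho$. Also fix $V\ge4$, $J_0\ge1$ and $0<c_0\le e^{-2\Lambda}$, and put $c_1=c_0^3e^{-\Lambda}/(2J_0)$. These constants are known. The class $\mathcal P$ consists of the laws that satisfy the following conditions.

**(A1)** The baseline $\alpha$ is measurable with values in $[\alpha_-,\alpha_+]$, and $b_-\le|\beta|\le b_+$.

**(A2)** The paths of $Z$ are left-continuous, lie in $\mathbb B$, and have total variation at most $V$. Moreover, $\Pr\{Z(t)\in A\}\ge c_0Q(A)$ for all $t$ and all Borel sets $A$.

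**(A3)** Given the path $Z$, the time $T$ has hazard (1) and is independent of $C$, and $\Pr(C=1\mid Z)\ge c_0$.

**(A4)** In the sparse scheme there are at most $J_0$ visits. They are independent of $(Z,T,C)$, and their rate function lies between $c_0$ and $1/c_0$.

Throughout, $O_P$ statements are uniform over the class considered, and $\lesssim$ hides a constant that does not depend on $n$ or on the law. A rate $r_n$ is *attained* if $\hat\beta-\beta=O_P(r_n)$ for some estimator. It is the *minimax rate* if, in addition, there is $c>0$ such that for all large $n$ every estimator has $\Pr(|\hat\beta-\beta|\ge cr_n)\ge1/4$ under some law in the class.

*Remark 1.* Conditions (A3) and (A4) correspond to (C8)–(C10) of SSZC, and bounded variation is the first part of their (C5). The density bound in (A2) and the lower bound on $|\beta|$ are additional. We do not impose the mean-square Lipschitz condition in the second part of (C5), under which SSZC state a rate close to $n^{-3/8}$. Thus we allow jumps, as in the step-function covariate of their simulations. Our sparse benchmark $n^{-1/3}$ refers to this larger class of paths.

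### 3.2 Two general results

The first result contains the probabilistic part of the upper bounds.

**Proposition 3.1.** Under (A1)–(A4), in either scheme, if $\|g_t\|_\infty\le1$ for all $t$, then

$$
E\sup_t|\hat L_g(t)-L_g(t)|\lesssim\epsilon_n .
$$

The second result is deterministic. For $U=[u_1,u_2]$ with $1<u_1<u_2$, let $\omega(U)$ be the harmonic measure of $[-1,1]$ at infinity in the complement of $[-1,1]\cup(-U)$. This is the probability that planar Brownian motion started at infinity hits $[-1,1]$ before $-U$. Put

$$
\Omega(U,\epsilon)=\epsilon^{\omega(U)}\{\log(1/\epsilon)\}^{-(\rho+1)\{1-\omega(U)\}}.
$$

For a signed measure $\nu$, write $\|\nu\|$ for its total variation norm and $F_\nu(x)=\int(u+x)^\rho\,\nu(du)$.

**Theorem 3.2.** The following hold for all sufficiently small $\epsilon>0$, with constants independent of $\epsilon$.

(a) There is a function $g_{U,\epsilon}$ on $[-1,1]$ with

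$$
\|g_{U,\epsilon}\|_\infty\lesssim\Omega(U,\epsilon)/\epsilon,\qquad
\sup_{u\in U}\big|\langle g_{U,\epsilon},(u+\cdot)^\rho\rangle-1\big|\lesssim\Omega(U,\epsilon).
$$

This is uniform over compact subsets of $\{(u_1,u_2):1<u_1<u_2\}$.

(b) If $\rho$ is not an integer, there is a signed measure $\nu$ on $U$ with

$$
\|\nu\|\le1,\qquad \nu(U)\gtrsim\Omega(U,\epsilon),\qquad |F_\nu(x)|\le\epsilon\ \text{ for all real }|x|\le1+\{\log(1/\epsilon)\}^{-2}.
$$

Under (A1), $u(t)$ lies in $U_b=[a_-/b,a_+/b]$. The proof shows that $\omega(U_b)$ is the number $\omega_b$ in (2).

### 3.3 The minimax rates

Each theorem holds in both schemes, with the corresponding $\epsilon_n$.

**Theorem 3.3 (Direction and integer powers).** For every $s>0$, $\hat\vartheta-\vartheta=O_P(\epsilon_n)$ over $\mathcal P$. If $1/s$ is an integer, the minimax rate for $\beta$ over $\mathcal P$ is $\epsilon_n$. The lower bound $\epsilon_n$ holds for every $s>0$, even over constant baselines.

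**Theorem 3.4 (Exact rate without smoothness).** Suppose that $1/s$ is not an integer, and let $r_n(b)$ be as in (2).

(a) There is an estimator with $|\hat\beta-\beta|/r_n(|\beta|)=O_P(1)$ over $\mathcal P$.

(b) Let $b_-\le|\beta_0|\le b_+$. There is $c>0$ such that, for all large $n$, every estimator satisfies

$$
\Pr\{|\hat\beta-\beta|\ge c\,r_n(|\beta_0|)\}\ge1/4
$$

under some law in $\mathcal P$ with $|\beta-\beta_0|\le r_n(|\beta_0|)$ and an infinitely differentiable baseline.

In particular, the minimax rate over $\mathcal P$ is $r_n(b_-)$.

*Remark 2.* By scaling, $\omega_b$ is the harmonic measure of $[-b,b]$ against $[-a_+,-a_-]$. The maximum principle shows that it increases strictly with $b$. By symmetry, it equals $1/2$ when $\alpha_+-\alpha_-=2b$, that is, when the baseline and $\beta^\top Z$ have ranges of equal length. As $b\to0$, the denominator in (2) diverges, so $\omega_b\to0$. Hence any given polynomial rate is unattainable once $b_-$ is small enough.

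*Remark 3.* The lower bounds for the full scheme use covariates that are constant in time and uniform on $\mathbb B$. They therefore hold under every visit design, and these covariates satisfy all the covariate conditions of SSZC. The baselines are smooth, and only the uniform bound on their derivatives in (C3) is missing. The lower bounds for the sparse scheme use one uniformly timed visit and paths with two jumps. In both schemes the bounds remain valid if covariates are also recorded after $X$.

Let $m$ be a continuous, nondecreasing, concave function on $[0,1]$ with $m(0)=0$. Let $\mathcal P_m$ consist of the laws in $\mathcal P$ with $|\alpha(t)-\alpha(t')|\le m(|t-t'|)$ for all $t,t'$.

**Theorem 3.5 (Necessary and sufficient smoothness).** Suppose that $1/s$ is not an integer. The rate $\epsilon_n$ is attained over $\mathcal P_m$ if and only if there are $L,\gamma>0$ with $m(\delta)\le L\delta^\gamma$ for all $\delta\in[0,1]$. In that case it is the minimax rate.

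*Remark 4.* Some richness of the covariate is necessary. If $1/s$ is not an integer and $Z$ is constant in time with finitely many values, no estimator is uniformly consistent under (A1). See Section S.3.5.

## 4 Concluding remarks

Under (A1)–(A4), the smoothness needed for the optimal rate is now known exactly. None is needed when $1/s$ is an integer, and any Hölder exponent suffices otherwise. When $1/s$ is not an integer and smoothness is absent, the two sources of difficulty combine by multiplying exponents: $1/2$ or $1/3$ from the observation scheme, and $\omega_b$ from the baseline.

Our results concern rates. They do not give limit distributions, and the estimators have not been tuned for finite samples. The sparse rates are worst-case rates over (A2) and (A4). For smoother paths or richer visit designs, Theorem 3.4 and Remark 3 place the exponent between $\omega_b/3$ and $\omega_b/2$, and we have not determined it.

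## Supplementary material

### S.1 The proof of Proposition 3.1

For bounded $n$ the claim follows from (4), so let $n$ be large.

**Step 1. Existence of the weights.** We derive a quadrature rule from a norming inequality, as in Mhaskar, Narcowich and Ward (2001). Let $\delta=(\log n)^{-4p-5}$. The Voronoi cells of a maximal $\delta$-separated subset of $\mathbb B$ have diameter at most $2\delta$ and $Q$-measure at least $(\delta/4)^p$.

Kellogg's (1928) inequality states that $\sup_{\mathbb B}|\nabla f|\le K_n^2\sup_{\mathbb B}|f|$ for polynomials of degree at most $K_n$. Thus $|f|$ is at least half its maximum within distance $1/(2K_n^2)$ of a maximizer, and

$$
\sup_{\mathbb B}|f|\le2(4K_n^2)^p\int|f|\,dQ .
$$

The oscillation of $f$ on a cell is therefore at most $4\delta K_n^2(4K_n^2)^p\int|f|\,dQ\le\frac12\int|f|\,dQ$.

Call $t$ *good* if every cell $A$ contains $n_A\ge c_1NQ(A)$ of the available values $\tilde Z_i(t)$. At a good time, put $q_i=Q(A)/n_A$ when $\tilde Z_i(t)\in A$. Then

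$$
\sum_iq_i=1,\qquad q_i\le\frac1{c_1N},\qquad \sum_iq_i|f(\tilde Z_i(t))|\ge\frac12\int|f|\,dQ .
$$

Hence the functional $(f(\tilde Z_i(t)))_i\mapsto\int g_tf\,dQ$ is well defined on a subspace of $\ell^1(q)$, with norm at most $2\|g_t\|_\infty$. The Hahn–Banach theorem gives weights that satisfy (3) and $|w_i|\le2\|g_t\|_\infty q_i$. These also satisfy (4).

**Step 2. Most times are good.** By (A2) and (A3), for all $r,t$,

$$
\Pr\{X\ge t,\ Z(r)\in A\}\ge c_0^2e^{-\Lambda}Q(A).
$$

By (A4), the probability of a visit in $[t-h,t)$ is at most $h/c_0$, and it is at least $c_0h/J_0$ when $t\ge h$. Thus $n_A$ is binomial with mean at least $2c_1NQ(A)$, for all $t$ in the full scheme and for $t\ge h$ in the sparse scheme. By Chernoff's bound, such a time fails to be good with probability at most

$$
(4/\delta)^p\exp\{-c_1N(\delta/4)^p/4\}\le1/n .
$$

The set of times at which (3)–(4) has no solution therefore has expected length $\lesssim\epsilon_n$. It contributes $\lesssim\epsilon_n$ to the expected error.

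**Step 3. The remaining error.** Include all paths, censoring times and visit times in the filtration at time zero. Then $D_i$ has intensity $1\{X_i\ge t\}\lambda(t,Z_i(t))$, and the weights are predictable. By (4), $\sum_iw_i^2\le4/(c_1N)$. Doob's inequality bounds the expected supremum of the martingale part of $\hat L_g$ by a multiple of $N^{-1/2}$.

In the compensator, replace $Z_i(t)$ by $\tilde Z_i(t)$. This changes nothing in the full scheme. In the sparse scheme, let $V_i(t)$ be the variation of $Z_i$ on $[(t-h)_+,t]$, so that $\int_0^1V_i(t)\,dt\le hV$. Since $\lambda$ is Lipschitz in $z$ and the visits are independent of $Z$, the expected error is at most a multiple of

$$
\frac1N\sum_i\int_0^1\frac h{c_0}\,EV_i(t)\,dt\lesssim h=\epsilon_n .
$$

Finally, the binomial series approximates $\lambda(t,\cdot)$ on $\mathbb B$ by a polynomial of degree $K_n$ with error $\lesssim(b_+/a_-)^{K_n}\lesssim1/n$. Whenever (3)–(4) has a solution, it follows that

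$$
\sum_iw_i(t)\lambda(t,\tilde Z_i(t))=\int g_t\lambda(t,\cdot)\,dQ+O(1/n).
$$

Adding these bounds proves the proposition. ∎

### S.2 The proof of Theorem 3.2

**Step 1. Conformal coordinates.** Let $\Pi(x)=(x^2-1)(x+u_1)(x+u_2)$. Take the branch of $\sqrt\Pi$ that is analytic off the slits $[-1,1]$ and $-U$ and behaves like $x^2$ at infinity. With $J=\int_{-1}^1|\Pi|^{-1/2}$, set

$$
\psi=\exp\Big\{\frac\pi J\int_1^x\frac{dy}{\sqrt{\Pi(y)}}\Big\}.
$$

The periods of the integral are multiples of $2iJ$. So $\psi$ is single-valued and analytic off the slits, including at infinity. It is continuous up to each edge of the slits and is real on the rest of the real axis.

Since $\Pi\le0$ on the slits, $|\psi|$ is constant on each of them. It equals $1$ on $[-1,1]$ and some $R>1$ on $-U$. Integrating across the gap, where $\sqrt\Pi<0$, and then through infinity gives

$$
\frac J\pi\log R=\int_{-u_1}^{-1}|\Pi|^{-1/2}=\int_1^\infty|\Pi|^{-1/2}+\int_{-\infty}^{-u_2}|\Pi|^{-1/2}.
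$$

The harmonic measure of $[-1,1]$ is $1-\log|\psi|/\log R$. Consequently $\psi$ equals $R^{1-\omega}$ at infinity, where

$$
\omega=\omega(U)=\int_{-\infty}^{-u_2}|\Pi|^{-1/2}\Big/\int_{-u_1}^{-1}|\Pi|^{-1/2}.
$$

This gives (2). It also shows that $\omega(U)$ is a smooth function of $(u_1,u_2)$.

Let $u_0$ and $\ell$ be the midpoint and half-length of $U$. Introduce $\zeta$, $y$ and $v$ by

$$
x=-u_0+\ell y,\qquad y=\tfrac12(\zeta+\zeta^{-1}),\qquad u=u_0-\ell v,\qquad |\zeta|<1,\quad v\in[-1,1].
$$

The unit disc corresponds to the complement of $-U$, and $\zeta=0$ corresponds to $x=\infty$. The slit $[-1,1]$ becomes an interval $\Gamma=[\zeta_1,\zeta_2]\subset(0,1)$. Writing $v=\cos\theta$, we have on $\Gamma$

$$
(u+x)^\rho=\Big(\frac\ell{2\zeta}\Big)^\rho\Phi_v(\zeta),\qquad \Phi_v(\zeta)=(1-e^{i\theta}\zeta)^\rho(1-e^{-i\theta}\zeta)^\rho . \tag{S.1}
$$

From now on, regard $\psi$ as a function of $\zeta$. Then $\psi(0)=R^{1-\omega}$, and $1<|\psi|<R$ in the disc off $\Gamma$. Reflection in the unit circle extends $\psi$ analytically to $1\le|\zeta|<1/\zeta_2$, with $|\psi|>R$ when $|\zeta|>1$. Put $r_0=\zeta_2^{-1/2}$. The minimum principle for $\log|\psi|-c\log|\zeta|$ gives a constant $c>0$ such that

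$$
|\psi(\zeta)|\ge R|\zeta|^c\qquad(1\le|\zeta|\le r_0). \tag{S.2}
$$

Let $k$ be the largest integer with $R^kk^{\rho+1}\le1/\epsilon$. Then $k\asymp\log(1/\epsilon)$ and $R^kk^{\rho+1}\asymp1/\epsilon$, so

$$
R^{-k\omega}k^{-\rho-1}\asymp\epsilon R^{k(1-\omega)}\asymp\Omega(U,\epsilon). \tag{S.3}
$$

**Step 2. Proof of (a).** Define

$$
E_k(\zeta)=\{(1-\zeta/\zeta_1)(1-\zeta/\zeta_2)\}^p\{\psi(0)/\psi(\zeta)\}^k .
$$

Since $\Phi_v(0)E_k(0)=1$, Cauchy's formula on the slit disc gives

$$
1=\frac1\pi\int_\Gamma\Phi_v(\zeta)\operatorname{Im}E_k(\zeta+i0)\frac{d\zeta}\zeta+\frac1{2\pi i}\oint_{|\zeta|=1}\Phi_v(\zeta)E_k(\zeta)\frac{d\zeta}\zeta .
$$

By (S.1), the first term is $\langle g_{U,\epsilon},(u+\cdot)^\rho\rangle$ for

$$
g_{U,\epsilon}(x)=\frac{(2\zeta/\ell)^\rho}{\pi\zeta\,\varphi(x)}\Big|\frac{d\zeta}{dx}\Big|\operatorname{Im}E_k(\zeta+i0),\qquad |x|<1,
$$

and we set $g_{U,\epsilon}(\pm1)=0$. On $\Gamma$, we have $|\psi|=1$, and the polynomial factor of $E_k$ is $O\{(1-x^2)^p\}$. Hence $\|g_{U,\epsilon}\|_\infty\lesssim R^{k(1-\omega)}$.

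In the second term, push the contour out to $|\zeta|=r_0$. This leaves integrals along both sides of the radial cuts that start at $e^{\pm i\theta}$. On these cuts $|\Phi_v|\lesssim(|\zeta|-1)^\rho$, uniformly in $v$. By (S.2), the second term is at most a multiple of

$$
R^{-k\omega}\Big\{r_0^{-ck}+\int_1^{r_0}(r-1)^\rho r^{-ck}\,dr\Big\}\lesssim R^{-k\omega}k^{-\rho-1}.
$$

Now (S.3) gives (a). The bounds are locally uniform in $(u_1,u_2)$ because $\psi$, $R$ and $\Gamma$ depend continuously on these endpoints.

**Step 3. A function that is small on the slit.** The boundary values of $\psi$ on the two edges of $\Gamma$ are conjugate and have modulus one. Thus $\chi=(\psi+1/\psi)/2$ is continuous across $\Gamma$. It is therefore analytic for $|\zeta|<1/\zeta_2$, and $\chi(\Gamma)\subset[-1,1]$.

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, so that $\mathsf T_k(\chi)=(\psi^k+\psi^{-k})/2$. Put $q=\lfloor\rho\rfloor+2$ and

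$$
\Psi(\zeta)=(1-\zeta^2)^{2q+1}\mathsf T_k(\chi(\zeta)),\qquad G(y)=(2\zeta)^{-\rho}\Psi(\zeta)\quad\text{for }y\notin(-\infty,1].
$$

For real $|x|\le1+\{\log(1/\epsilon)\}^{-2}$, the value of $\chi$ is real and $|\chi|\le1+O(k^{-2})$. Since $\mathsf T_k(1+t)\le e^{k\sqrt{2t}}$ for $t\ge0$, we obtain

$$
|G(y)|\lesssim1\ \text{ for these }x,\qquad\text{while}\qquad \Psi(0)\ge R^{k(1-\omega)}/2 . \tag{S.4}
$$

**Step 4. Representation as a mixture.** We show that

$$
G(y)=\int_{-1}^1(y-v)^\rho f(v)\,dv\quad\text{for a real function $f$ with }\|f\|_\infty\lesssim k^{\rho+1}R^k . \tag{S.5}
$$

We have $d/dy=2\zeta^2(\zeta^2-1)^{-1}d/d\zeta$. Each differentiation lowers the power of $1-\zeta^2$ by at most two. On the unit circle, the $j$th derivatives of $\psi^{\pm k}$ are $O(k^jR^k)$. So for $j\le q$, the derivative $G^{(j)}$ extends continuously from the upper half-plane to $[-1,1]$, vanishes at $\pm1$, and is $O(k^jR^k)$ on that interval.

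Let $\sigma(v)=\operatorname{Im}G(v+i0)$ for $v\ge-1$. Then $\sigma$ is of class $C^q$, vanishes for $v\ge1$, and satisfies $\|\sigma^{(j)}\|_\infty\lesssim k^jR^k$ for $j\le q$. With $\kappa=q-\rho-1\in(0,1)$, define

$$
f(v)=c_\rho\int_0^\infty t^{\kappa-1}\sigma^{(q)}(v+t)\,dt .
$$

Split the integral at $t=1/k$ and integrate by parts on $t>1/k$. Both pieces are $O(k^{q-\kappa}R^k)$, which is the bound in (S.5).

The beta integral and Taylor's formula give, for $-1<y<1$,

$$
\int_y^1(v-y)^\rho f(v)\,dv=c_\rho\,\mathrm B(\rho+1,\kappa)\,(-1)^q(q-1)!\,\sigma(y).
$$

Since $\rho$ is not an integer, we may choose $c_\rho$ to make the right side equal to $\sigma(y)/\sin(\pi\rho)$. Let $G_f$ denote the integral in (S.5). With this choice, $\operatorname{Im}G_f(y+i0)=\sigma(y)$ for all $y>-1$. By reflection, $G-G_f$ is analytic off $(-\infty,-1]$.

Both of the functions

$$
\frac{G(y)}{(y+1)^\rho}=\frac{\Psi(\zeta)}{(1+\zeta)^{2\rho}},\qquad
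\frac{G_f(y)}{(y+1)^\rho}=\int_{-1}^1\Big(\frac{y-v}{y+1}\Big)^\rho f(v)\,dv \tag{S.6}
$$

are analytic off $[-1,1]$, including at infinity. Their difference is therefore analytic on the sphere except at $-1$, where it is $O(|y+1|^{-\rho})$. Hence, for some constants $d_j$,

$$
G(y)-G_f(y)=\sum_{j=0}^{\lfloor\rho\rfloor}d_j(y+1)^{\rho-j}.
$$

Differentiate $q-1$ times and let $y\to-1$ in the upper half-plane. The left side stays bounded, because $G^{(q-1)}$, $f$ and $\int_{-1}^1|y-v|^{-\kappa}dv$ are bounded there. The $j$th term on the right becomes a nonzero multiple of $d_j(y+1)^{-\kappa-j}$. So every $d_j$ is zero, which proves (S.5).

**Step 5. Proof of (b).** Evaluating (S.6) at infinity gives $\int_{-1}^1f=\Psi(0)$. Let $\nu$ be the image of $c'\epsilon f(v)\,dv$ under $v\mapsto u_0-\ell v$. Then $F_\nu(x)=c'\epsilon\ell^\rho G(y)$. For a small fixed $c'>0$, the three assertions follow from (S.3)–(S.5) and $R^kk^{\rho+1}\le1/\epsilon$. ∎

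### S.3 The proofs of Theorems 3.3–3.5

#### S.3.1 Preliminaries

All the upper bounds use one estimate. Since $Q$ is invariant under orthogonal transformations,

$$
\int z(a+\beta^\top z)^\rho\,Q(dz)=\vartheta\int_{-1}^1x(a+bx)^\rho\varphi(x)\,dx .
$$

The scalar integral is bounded below by a positive constant under (A1). Proposition 3.1 therefore gives $\hat\vartheta-\vartheta=O_P(\epsilon_n)$.

Now suppose that $\|g_t\|_\infty\le M$ on $I$, where $M$ may depend on the data observed up to the start of $I$. The weights are positively homogeneous in $g$, so Proposition 3.1 applies to $g/M$. Replacing $\vartheta$ by $\hat\vartheta$ in $L_g$ costs a multiple of $M|\hat\vartheta-\vartheta|$. Thus

$$
|\hat b(g;I)-b|\lesssim\sup_{t\in I}\big|\langle g_t,(u(t)+\cdot)^\rho\rangle-1\big|+M\,O_P(\epsilon_n). \tag{S.7}
$$

Let $U^*=[a_-/b_+,a_+/b_-]$, and define the pilot estimator $\tilde b=\hat b(g_{U^*,\epsilon_n};I_2)$. By Theorem 3.2(a) and (S.7),

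$$
\tilde b-b=O_P\big(\epsilon_n^{\omega(U^*)}\big). \tag{S.8}
$$

All the lower bounds use the following lemma, which is proved in Section S.4.

**Lemma S.1.** There is $c_*>0$ such that the following holds for all large $n$. Let $e$ be a unit vector and let $b_0,b_1\in[b_-,b_+]$. Let $\pi_0,\pi_1$ be probability measures on $[a_-+\epsilon_n,a_+-\epsilon_n]$, each with support of diameter at most $d$. Suppose that

$$
\sup_{|x|\le1}\Big|\int(a+b_1x)^\rho\pi_1(da)-\int(a+b_0x)^\rho\pi_0(da)\Big|\le c_*\epsilon_n . \tag{S.9}
$$

Then every estimator has $\Pr(|\hat\beta-\beta|\ge|b_1-b_0|/2)\ge1/4$ under some law in $\mathcal P$ with $\beta\in\{b_0e,b_1e\}$. The baseline of this law is infinitely differentiable and satisfies

$$
|\alpha(t)-\alpha(t')|\le d\min(1,2n^5|t-t'|).
$$

We obtain such pairs from signed measures. Let $\nu=\nu^+-\nu^-$ be carried by an interval $U'\subset(1,\infty)$, with $\|\nu\|\le b_-^\rho/2$. Given $b_0$, add an atom in $U'$ to $\nu^-$ to obtain a measure $\mu_0$ of mass $b_0^\rho$. Then $\mu_1=\mu_0+\nu$ is a positive measure, and we define $b_1$ by letting $b_1^\rho$ be its mass. Let $\pi_j$ be the image of $\mu_j/b_j^\rho$ under $u\mapsto b_ju$. Then $\pi_j$ is carried by $b_jU'$, and

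$$
b_1^\rho-b_0^\rho=\nu(U'),\qquad \int(a+b_1x)^\rho\,d\pi_1-\int(a+b_0x)^\rho\,d\pi_0=F_\nu(x). \tag{S.10}
$$

#### S.3.2 The proof of Theorem 3.3

The assertion about $\hat\vartheta$ was proved above. If $\rho$ is an integer, let $g$ be the orthogonal polynomial of degree $\rho$ for the weight $\varphi$, scaled so that $\langle g,x^\rho\rangle=1$. Then $\langle g,(u+\cdot)^\rho\rangle=1$ for every $u$, and (S.7) gives the rate $\epsilon_n$.

For the lower bound, apply Lemma S.1 with both $\pi_j$ equal to the point mass at $(a_-+a_+)/2$. Take $d=0$, $b_0=b_-$ and $b_1=b_-+c\epsilon_n$ with $c$ small. ∎

#### S.3.3 The proof of Theorem 3.4

**Step 1. The upper bound.** Put $\eta=1/\log n$ and

$$
\hat U=\Big[\frac{a_-}{\min(\tilde b+\eta,b_+)},\ \frac{a_+}{\max(\tilde b-\eta,b_-)}\Big].
$$

This interval lies in $U^*$ and has length at least $(a_+-a_-)/b_+$, so Theorem 3.2(a) applies to it uniformly. Take $\hat\beta=\hat b(g_{\hat U,\epsilon_n};I_3)\hat\vartheta$.

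By (S.8), the event $|\tilde b-b|\le\eta$ has probability tending to one, uniformly over $\mathcal P$. On this event $U_b\subset\hat U$, and the endpoints of the two intervals differ by $O(\eta)$. Hence $|\omega(\hat U)-\omega_b|\lesssim1/\log n$, and so $\Omega(\hat U,\epsilon_n)\asymp r_n(b)$. Now (S.7) bounds the error in the length by $O_P(r_n(b))$. The error in the direction is of smaller order.

**Step 2. The lower bound.** Let $b_0=|\beta_0|$ and $e=\beta_0/b_0$. Take $\nu$ from Theorem 3.2(b) for $U=U_{b_0}$ and $\epsilon=\epsilon_n$. Scale it down so that $\|\nu\|\le b_-^\rho/2$, $|F_\nu|\le c_*\epsilon_n$ on the interval stated there, and $\nu(U)=c\,r_n(b_0)$ for a small fixed $c>0$. If $b_0=b_+$, reverse its sign.

To keep the baselines in range, contract $\nu$ towards the midpoint $u_0$ of $U$ by the factor $\xi=1-(\log n)^{-3}$. This leaves its mass and norm unchanged. It replaces $F_\nu(x)$ by

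$$
\xi^\rho F_\nu\big(\{x+(1-\xi)u_0\}/\xi\big).
$$

For $|x|\le1$, the argument has modulus at most $1+O\{(\log n)^{-3}\}$. So the new function is still bounded by $c_*\epsilon_n$ when $n$ is large.

Construction (S.10) now gives (S.9), with $|b_1-b_0|\asymp r_n(b_0)$ and $|b_1-b_0|\le r_n(b_0)$. Since $r_n(b_0)$ is polynomially small, both $\pi_j$ lie inside $[a_-,a_+]$ at distance $\gtrsim(\log n)^{-3}$ from its endpoints. Lemma S.1 proves (b).

Finally, $\omega_b$ increases with $b$, so $r_n(b)\le r_n(b_-)$ for large $n$. This gives the last assertion. ∎

#### S.3.4 The proof of Theorem 3.5

**Step 1. Sufficiency.** Suppose that $m(\delta)\le L\delta^\gamma$. The function $H(a,b)=\int_{-1}^1(a+bx)^\rho\varphi(x)\,dx$ is Lipschitz on the parameter range, and $\partial H/\partial a$ is bounded below by a positive constant.

Let $\hat L_1$ be the estimator of Section 2.2 with $g\equiv1$, and put $\delta=\epsilon_n^{1/2}$. For $t\in I_3$, let $\tilde a(t)\in[a_-,a_+]$ minimize

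$$
\big|H(a,\tilde b)-\delta^{-1}\{\hat L_1(t-)-\hat L_1(t-\delta)\}\big| .
$$

The process $\tilde u(t)=\tilde a(t)/\tilde b$ is predictable on $I_3$ and takes values in $U^*$. Proposition 3.1 and (S.8) give

$$
\sup_{t\in I_3}|\tilde u(t)-u(t)|=O_P\big(\epsilon_n/\delta+\delta^\gamma+\epsilon_n^{\omega(U^*)}\big)=O_P(\epsilon_n^{1/K})
$$

for a sufficiently large fixed integer $K$.

For $v\in U^*$, the functions $(v+\cdot)^{\rho-j}$, $0\le j<K$, are linearly independent, and their Gram matrix is continuous in $v$. So their span contains a function $g^v$, continuous in $v$ and uniformly bounded, such that

$$
\langle g^v,(v+\cdot)^{\rho-j}\rangle=1\{j=0\}\qquad(0\le j<K).
$$

Taylor's formula gives $\langle g^v,(u+\cdot)^\rho\rangle=1+O(|u-v|^K)$ for $u,v\in U^*$. With $g_t=g^{\tilde u(t)}$, (S.7) yields the rate $\epsilon_n$. It is minimax by Theorem 3.3.

**Step 2. Necessity.** Suppose that $m$ satisfies no Hölder bound, and put $d_n=m(n^{-5}/2)$. For every $\gamma>0$, we have $d_n\ge n^{-\gamma}$ for infinitely many $n$. Otherwise, monotonicity of $m$ would give $m(\delta)\lesssim\delta^{\gamma/5}$. By concavity and monotonicity, the law supplied by Lemma S.1 belongs to $\mathcal P_m$ whenever $d\le d_n$.

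Fix $M>1$, and put $b_0=b_-$ and $u_0=(a_-+a_+)/(2b_0)$. Choose $K$ so large that

$$
(u_0+x)^\rho\Big(1-\frac{u_0-1}{u_0+x}\Big)^K=:\sum_{j=0}^Kp_j(u_0+x)^{\rho-j}
$$

lies in $[0,1/M]$ for $|x|\le1$. This is possible because the base of the $K$th power lies in $[0,2/(u_0+1)]$. Note that $p_0=1$.

Let $\eta=\epsilon_n^{1/(2K)}$. No coefficient $\binom\rho j$ vanishes, since $\rho$ is not an integer. Solving a Vandermonde system gives a signed measure $\nu_0$ on $\{u_0,u_0+\eta,\dots,u_0+K\eta\}$ with

$$
\binom\rho j\int(u-u_0)^j\,\nu_0(du)=p_j\quad(0\le j\le K),\qquad \|\nu_0\|=O(\eta^{-K}).
$$

The constant here may depend on $M$. Taylor's formula gives $|F_{\nu_0}|\le1/M+O(\eta)\le2/M$ on $[-1,1]$ for large $n$.

The measure $\nu=c_*M\epsilon_n\nu_0/2$ has norm tending to zero and mass $c_*M\epsilon_n/2$, and $|F_\nu|\le c_*\epsilon_n$ on $[-1,1]$. In (S.10), the supports of the $\pi_j$ shrink to the midpoint of $[a_-,a_+]$. Their diameters are at most $b_+K\eta$, which is at most $d_n$ for infinitely many $n$.

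For these $n$, Lemma S.1 gives an error of at least $cM\epsilon_n$ with probability at least $1/4$, under a law in $\mathcal P_m$. The constant $c$ does not depend on $M$. Since $M$ is arbitrary, the rate $\epsilon_n$ is not attained. ∎

#### S.3.5 The proof of Remark 4

Fix a unit vector $e$ and $b_0\in(b_-,b_+)$. Let $x_1,\dots,x_l$ be the distinct values of $e^\top Z$, and let $U'$ be a nondegenerate closed interval in the interior of $U_{b_0}$. The functions $1,(u+x_1)^\rho,\dots,(u+x_l)^\rho$ are linearly independent on $U'$, because the nonconstant ones have distinct branch points. So there is a signed measure $\nu$ on $U'$ with $\nu(U')\ne0$ and $F_\nu(x_j)=0$ for every $j$.

Apply (S.10) to a small fixed multiple of $\nu$. This gives fixed lengths $b_0\ne b_1$ whose averaged hazards agree on the support of $Z$. Use the same censoring law under both hypotheses. By Step 1 of Section S.4, which holds for any covariate law, the two mixtures of sample laws are at total variation distance $O(1/n)$. ∎

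### S.4 The proof of Lemma S.1

Define the averaged hazards

$$
\bar\lambda_j(z)=s^\rho\int(a+b_je^\top z)^\rho\,\pi_j(da),\qquad j=0,1.
$$

Translating $\pi_1$ changes $\int\bar\lambda_1\,dQ$ at a rate bounded away from zero. After a translation by $O(c_*\epsilon_n)$, we may therefore assume that

$$
\int\bar\lambda_1\,dQ=\int\bar\lambda_0\,dQ,\qquad \|\bar\lambda_1-\bar\lambda_0\|_\infty\lesssim c_*\epsilon_n . \tag{S.11}
$$

For small $c_*$, the translated measure is still carried by $[a_-,a_+]$.

Under hypothesis $j$, let $\beta=b_je$. Given $Z$, let $C$ have hazard $2\Lambda-\bar\lambda_j(Z(t))$ on $[0,1)$, with its remaining mass at $1$. Then $\Pr(C=1\mid Z)\ge e^{-2\Lambda}\ge c_0$.

**Step 1. A random baseline imitates the averaged hazard.** Divide $[0,1]$ into $n^3$ equal cells, and draw $A_1,A_2,\dots$ independently from $\pi_j$. On cell $l$, let $a(t)=A_l$, except on a final piece of length $n^{-5}$. On that piece, let $a$ pass monotonically to $A_{l+1}$, so that it is infinitely differentiable with slope at most $2dn^5$ in absolute value. Every realization has the properties stated in the lemma. The same realization is used for all subjects.

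Generate the failures by thinning. Give each subject an independent Poisson process of candidate times with rate $\Lambda$. Accept a candidate $t$ with probability $\lambda(t,Z_i(t))/\Lambda$, and let $T_i$ be the first accepted candidate. The probability that two candidates of the pooled sample share a cell, or that one falls in a transition piece, is at most

$$
n^3(n\Lambda n^{-3})^2+n\Lambda n^{-2}=O(1/n).
$$

Outside this event, condition on the candidates, paths, censoring times and visits, and integrate out the $A_l$. The acceptances are then independent, with probabilities $\bar\lambda_j(Z_i(t))/\Lambda$. Thus the mixture law of the sample is within $O(1/n)$ in total variation of the law $\bar P_j^{\,n}$ of $n$ independent subjects with hazard $\bar\lambda_j(Z(t))$.

Under $\bar P_j$, the total hazard of $X$ on $[0,1)$ is the constant $2\Lambda$. So $X$ is independent of $Z$ and has the same law under both hypotheses. Moreover, $\Delta=0$ almost surely on $\{X=1\}$, and for $t<1$,

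$$
\bar P_j(\Delta=1\mid X=t,Z)=\bar\lambda_j(Z(t))/(2\Lambda). \tag{S.12}
$$

These probabilities are bounded away from $0$ and $1$. On such a range, the Kullback–Leibler divergence between two Bernoulli laws is at most a constant times the squared difference of their means.

**Step 2. The full scheme.** Let $Z$ be constant in time with law $Q$. By (S.11) and (S.12),

$$
\mathrm{KL}(\bar P_0^{\,n},\bar P_1^{\,n})\lesssim nc_*^2\epsilon_n^2=c_*^2 .
$$

**Step 3. The sparse scheme.** Take one visit, uniform on $[0,1]$. Choose a half-open arc of length $h$ uniformly on the circle $\mathbb R/\mathbb Z$. Let $Z(t)=W'$ on the arc and $Z(t)=W$ elsewhere, with $(W,W')$ independent of the arc. The paths can be taken left-continuous, and their variation is at most $4$.

Under hypothesis $j$, let $(W,W')$ have density $1+k_j(z,z')$ with respect to $Q\otimes Q$. Set $k_0=0$. To define $k_1$, put

$$
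f=\frac{1-2h}{2h}(\bar\lambda_0-\bar\lambda_1),\qquad \phi=\frac{\bar\lambda_1-\int\bar\lambda_1\,dQ}{\operatorname{Var}_Q(\bar\lambda_1)},
$$

$$
k_1(z,z')=f(z)\phi(z')+\phi(z)f(z')-\phi(z)\phi(z')\int f\bar\lambda_1\,dQ .
$$

The variance is bounded below because $\bar\lambda_1$ increases along $e$ at a rate bounded below. Since $h=\epsilon_n$, (S.11) gives $|k_1|\lesssim c_*$, so $|k_1|\le1$ for small $c_*$.

The kernel $k_1$ is symmetric, and $\int f\,dQ=\int\phi\,dQ=0$. Hence $W$, $W'$ and every $Z(t)$ have law $Q$, and (A2) holds. Since $\int\phi\bar\lambda_1\,dQ=1$, we also have

$$
\int k_1(z,z')\bar\lambda_1(z')\,Q(dz')=f(z).
$$

Reveal the visit time $r$ and the value $Z(r)$ even when $r>X$. The joint law of $(r,Z(r),X)$ is the same under both hypotheses. Given $r$ and $X=t$, exactly one of these two times lies on the arc with probability $q=2\min\{h,\operatorname{dist}(r,t)\}$, where distance is measured on the circle. Therefore

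$$
E_j\{\bar\lambda_j(Z(t))\mid Z(r)=z\}=(1-q)\bar\lambda_j(z)+q\int\{1+k_j(z,z')\}\bar\lambda_j(z')\,Q(dz').
$$

By (S.11), the difference between the cases $j=1$ and $j=0$ is

$$
(1-q)(\bar\lambda_1-\bar\lambda_0)(z)+qf(z).
$$

This vanishes when $\operatorname{dist}(r,t)\ge h$. On the remaining event, which has probability $2h$, it is $O(c_*\epsilon_n)$. By (S.12),

$$
\mathrm{KL}(\bar P_0^{\,n},\bar P_1^{\,n})\lesssim nhc_*^2\epsilon_n^2=c_*^2 .
$$

**Step 4. Conclusion.** Take $c_*$ small and $n$ large. In either scheme, Pinsker's inequality and Step 1 show that the two mixtures of sample laws are within $1/2$ in total variation. The probabilities of $\{|\hat\beta-b_je|\ge|b_1-b_0|/2\}$ under mixture $j$, for $j=0,1$, then sum to at least $1/2$. One of them is at least $1/4$, and the same holds for some realization of the baseline in that mixture. ∎
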